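\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}

\begin{document}
\title{Limits of Neural Operator Feedback for a First-Order PIDE with a Smooth Spatially-Varying State Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backstepping stabilizes a transport PIDE whose recycle has a spatially-varying delay. Qi, Hu, Zhang and Krstic state that a DeepONet approximation of this feedback is semiglobally practically stabilizing in $L^2$. We construct $C^\infty$ delay profiles, admissible in their setting, for which no increase in network size achieves this. The obstruction applies to every globally Lipschitz controller, static or finite-dimensional and without an algebraic loop, that reads finitely many point values and weighted integrals of the state. Whenever the recycle coefficient has $L^1$ norm above one, there is a profile for which, under each such controller, generic $L^p$ initial states grow exponentially, for all $1\le p\le\infty$. The constant one is optimal. For a one-parameter family of smooth plants without the integral term, we also find the exact recycle gain up to which these controllers can stabilize exponentially in $L^p$. It decreases strictly from $3\sqrt3/4$ at $p=2$ to $1$ at $p=\infty$. Initial states are measured in $L^p$, with no bound on their derivatives.
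\end{abstract}

\begin{IEEEkeywords}
First-order hyperbolic PIDE, spatially-varying delay, DeepONet, limitations of feedback, Kronecker sets.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{e} study the boundary-controlled partial integro-differential equation (PIDE)
\begin{align}
\partial_t x(s,t)&=-\partial_s x(s,t)+\int_s^1 f(s,q)x(q,t)\,dq+c(s)\,y(t-\tau(s)),\label{eq:plant}\\
x(0,t)&=U(t),\qquad y(t)=x(1,t),\\
x(\cdot,0)&=x_0,\qquad y|_{(-\bar\tau,0)}=y_0,\label{eq:ic}
\end{align}
for $s\in(0,1)$ and $t>0$, where $\bar\tau=\max\tau$. Its backstepping controller was designed in \cite{ZQ}. Qi, Hu, Zhang and Krstic \cite{QHZK} replace the whole feedback law by one DeepONet, which reads the delay and the state on a grid. Their Theorem~2 states that a sufficiently accurate network gives semiglobal practical stability in $L^2$. We ask how far such a result can go if the network, its sensors and its training target may all be chosen freely.

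We call a controller \emph{finitely sensed} if it is a globally Lipschitz function of finitely many point values and weighted integrals of the state. It may have finite-dimensional dynamics, but no algebraic loop (Definition~\ref{def:fs}). It need not approximate backstepping, and it may be designed with exact knowledge of $c$, $f$ and $\tau$.

First, we show that this whole class can fail. If $\|c\|_1>1$, there is a $C^\infty$ profile $\tau$, satisfying the assumptions of \cite{QHZK}, for which every finitely sensed feedback leaves generic $L^p$ initial states growing exponentially (Theorem~\ref{th:no}). Thus \cite[Th.~2]{QHZK} needs an additional hypothesis. The constant $1$ cannot be lowered.

Second, for $f=0$ and a particular smooth pair $(\tau,c_0)$, we determine exactly which gains $c=\kappa c_0$, $\kappa>0$, admit a finitely sensed feedback that is exponentially stabilizing in $L^p$ (Theorem~\ref{th:thr}). The threshold is the reciprocal of the numerical radius of an explicit four-term operator on $\ell^p(\Z)$. Below it, one sensor and a linear law suffice. Above it, no finitely sensed feedback keeps all solutions bounded. The threshold is strictly monotone on $2\le p\le\infty$, so every $p_*\in(2,\infty]$ is the critical exponent for some $\kappa$.

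Both results come from the spatial variation of the delay. A signal recycled at position $s$ returns to the outlet after time $1-s+\tau(s)$. This function can be smooth while its values have a mostly singular continuous distribution. We arrange that suitable trains of narrow pulses stay aligned through many recycles, while nearly all of the controller's response falls between the pulses. The delays in our examples exceed $s$, and there \cite{QHZK} imposes no condition on the slope of $\tau$.

Learning a complete backstepping law was proposed in \cite{BSK}, and gains for a constant recycle delay were learned in \cite{QZK}. Practical stability results have since been given for nonlinear hyperbolic PDEs \cite{K26} and sampled predictors \cite{BQKS}. The closest negative results known to us are of two kinds. Quadrature of a distributed-delay law can destabilize at any precision \cite{EDR,MDS}. This concerns particular linear implementations, and a filter repairs it \cite{MM}. Stabilization of an unstable difference operator is destroyed by small errors in the delays \cite{LT,HVL}; see \cite{MBA} for hyperbolic PDEs with filtered feedback. Our obstruction involves no model error, and it covers nonlinear and filtered laws. For uncontrolled equations with distributed delays, spectral and strong stability criteria are given in \cite{BAB,CNM}.

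That the $L^p$ spectrum of a singular measure can depend on $p$ is classical \cite{WP,Igari}; see also \cite{Zafran,Sarnak,Sato}. We also borrow Kronecker sets \cite[Ch.~5]{Rudin}, the idea of localizing to such sets by averages of characters \cite{Var}, smooth functions with prescribed critical values \cite{BN}, transference \cite{CW}, and the link between numerical ranges and exponentials \cite{Lumer}. Our contribution is the lower bound for nonlinear closed loops in Proposition~\ref{prop:amp} and the stabilizability thresholds that it yields for smooth plants.

Section~\ref{sec:fb} defines the controllers, and Section~\ref{sec:con} builds the profiles. Section~\ref{sec:main} proves the two theorems. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes.

\textbf{Notation:} The exponent conjugate to $p$ is $p'$. We write $\T=\R/\Z$, and $|a|_\T$ for the distance from $a$ to $\Z$. For a finite measure $\nu$ on $\R$, $\|\nu\|$ is its total variation, $\hat\nu$ its Fourier transform, and $\nu^n$ its $n$th convolution power, with $\nu^0=\delta_0$. Let $\|\nu\|_{(p)}$ be the norm of convolution by $\nu$ on $L^p(\R)$; for real $\nu$ it is the same over real and complex functions. Put
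\[
r_p(\nu)=\lim_{n\to\infty}\|\nu^n\|_{(p)}^{1/n}=\inf_{n\ge1}\|\nu^n\|_{(p)}^{1/n}.
\]
By duality and the Riesz--Thorin theorem, $r_p=r_{p'}$, $\ln r_p$ is convex in $1/p$, and
\begin{equation}\label{eq:rp}
\sup|\hat\nu|=r_2(\nu)\le r_p(\nu)\le r_\infty(\nu)\le\|\nu\|.
\end{equation}
``Absolutely continuous'' refers to Lebesgue measure unless another measure is named.

\section{Backstepping Control and Finitely Sensed Feedback}\label{sec:fb}
We work under the hypotheses of \cite{QHZK}.

\begin{assump}\label{as}
The delay $\tau\in C^2[0,1]$ is positive, and $\tau'(s)<1$ wherever $\tau(s)<s$. The real functions $c$ and $f$ are $C^1$, and $c(1)=0$.
\end{assump}

The state $X(t)$ consists of $x(\cdot,t)$ and the recent outlet history, with norm
\[
|X(t)|_p=\|x(\cdot,t)\|_{L^p(0,1)}+\|y\|_{L^p(t-\bar\tau,t)}.
\]
In \cite{QHZK} the history is stored as $u(s,r,t)=y(t-\tau(s)(1-r))$ on $[0,1]^2$. Our profiles satisfy $2\le\tau\le7/2$, so
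\begin{equation}\label{eq:u}
\tfrac27\|y\|_{L^p(t-1,t)}\le\|u(\cdot,\cdot,t)\|_{L^p([0,1]^2)}\le\|y\|_{L^p(t-\bar\tau,t)}.
\end{equation}
Solutions are understood along characteristics:
\begin{equation}\label{eq:mild}
x(s,t)=V(t-s)+\int_{(s-t)_+}^s\Big[c(q)\,y(t-s+q-\tau(q))+\int_q^1f(q,r)\,x(r,t-s+q)\,dr\Big]dq,
\end{equation}
where $V(t)=U(t)$ for $t>0$ and $V(t)=x_0(-t)$ for $-1<t<0$. For each $s$, the signal $x(s,\cdot)$ is locally in $L^p$.

Define the \emph{return time} $d(s)=1-s+\tau(s)$. Let $m$ and $m^+$ be the images of $c(s)\,ds$ and $|c(s)|\,ds$ under $d$. If $f=0$, then \eqref{eq:mild} gives
\begin{equation}\label{eq:io}
y(t)=U(t-1)+(m*y)(t),\qquad t>1.
\end{equation}
If also $\tau(s)\ge s$ for all $s$, the backstepping law of \cite{ZQ,QHZK} is
\begin{equation}\label{eq:bs}
U(t)=-\int_0^1c(q)\,y(t+q-\tau(q))\,dq=-(m*y)(t+1).
\end{equation}
It makes $y$ vanish for $t>1$, and hence drives the state to zero in finite time.

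\begin{definition}\label{def:fs}
A \emph{sensor} is one of the following signals:
\begin{itemize}
\item a point value $x(s,t)$ with $0<s\le1$, or $y(t-\theta)$ with $0\le\theta\le\bar\tau$;
\item a past input $U(t-\theta)$ with $\theta>0$, where $U=0$ at negative times;
\item an integral $\int_0^1k(s)x(s,t)\,ds+\int_0^{\bar\tau}\ell(\theta)y(t-\theta)\,d\theta$ with $k,\ell\in L^1$.
\end{itemize}
A \emph{finitely sensed feedback} has the form
\[
\dot\xi=G(\xi,z),\qquad \xi(0)=\xi_0,\qquad U=\mathcal N(\xi,z),
\]
where $z$ is a finite vector of sensors, $\xi$ is finite-dimensional or absent, $\xi_0$ is fixed, and $G$ and $\mathcal N$ are globally Lipschitz. It is \emph{exponentially stabilizing in $L^p$} if $|X(t)|_p\le Me^{-at}|X(0)|_p$ for some $M,a>0$, all $t\ge0$ and all initial states.
\end{definition}

\begin{rmk}\label{rmk:net}
Point values of $u$ are point values of $y$. Hence, for fixed $\tau$, a DeepONet or a Fourier neural operator evaluated on a grid is finitely sensed, provided its activations are Lipschitz. A grid node at $s=0$ needs care, since $x(0,t)=U(t)$ makes the law implicit. That case is covered if the node is read with a positive lag, or if the implicit equation is solved by a globally Lipschitz function of the other inputs, as it is for a contraction. Explicit Lipschitz dependence on time is covered by a state with $\dot\xi_1=1$.
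\end{rmk}

The next lemma contains all that our lower bounds use about the controller.

\begin{lemma}\label{lem:cmp}
(Comparison of solutions). Fix $p\in[1,\infty]$ and a finitely sensed feedback. The closed loop has a unique solution for each initial state in $L^p$. There is a positive measure $\pi$ on $(0,\infty)$, consisting of finitely many atoms and a locally integrable density, such that $R=\sum_{j\ge0}(m^++\pi)^j$ is locally finite and the following holds. Suppose two solutions have the same $y_0$, and denote differences by $\Delta$. Put $v(t)=\Delta x_0(1-t)$ on $(0,1)$ and $v=0$ elsewhere. Then, almost everywhere,
\begin{equation}\label{eq:cmp}
|\Delta y|\le R*|v|,\qquad |\Delta y-v-m*\Delta y|\le\pi*R*|v|.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:dec}
(Decay). Let $f=0$. Suppose a static linear finitely sensed feedback gives $y=\nu*y$ for $t>1$, where $\nu$ is a finite measure with compact support in $(0,1+\bar\tau]$. If $r_p(\nu)<1$, the feedback is exponentially stabilizing in $L^p$.
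\end{lemma}

Both lemmas are proved in Appendix~\ref{app:a}.

\section{Construction of the Delay Profiles}\label{sec:con}
We first choose the distribution of the return time, and then realize it by a smooth profile.

\begin{lemma}\label{lem:kr}
(Kronecker sets). There are Cantor sets $E_0\subset[3.25,3.26]$ and $E_1\subset[0.05,0.06]$ with the following properties.
\begin{enumerate}
\item Each is the limit of a nested binary construction whose $n$th stage consists of $2^n$ disjoint closed intervals of length at most $2^{-n^2}$.
\item Every continuous map $E_0\cup E_1\to\T$ is a uniform limit of maps $\theta\mapsto\omega\theta\bmod1$ with $\omega\in\R$.
\end{enumerate}
\end{lemma}

Let $\sigma_i$ be the probability measure on $E_i$ that gives mass $2^{-n}$ to each interval of stage $n$. Let $\sigma_1^{[k]}$ be the image of $\sigma_1$ under $\theta\mapsto k\theta$. Put $\gamma_{\pm1}=1/4$, $\gamma_{\pm3}=-1/4$, and $\gamma_k=0$ for other $k$. Define
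\begin{equation}\label{eq:meas}
\lambda=\sigma_0*\frac17\sum_{k=-3}^3\sigma_1^{[k]},\qquad \mu=\sigma_0*\sum_k\gamma_k\sigma_1^{[k]}.
\end{equation}
The probability measure $\lambda$ has no atoms, and $\sigma_0\ll\lambda$, $\mu\ll\lambda$. Its support lies in $(3,7/2)$ and, for each $n$, is covered by $7\cdot4^n$ intervals of length $4\cdot2^{-n^2}$. In particular, the support is Lebesgue null. The positive part of $\mu$ lies in $[3.19,3.32]$ and the negative part in $[3.07,3.11]\cup[3.40,3.44]$. Thus $|\mu|$ is a probability measure.

\begin{lemma}\label{lem:real}
(Smooth realization). Let $\sigma\ll\lambda$ be a probability measure and let $\eta>0$. There is a strictly decreasing $C^\infty$ function $d$ from $[0,1]$ onto $[3,7/2]$ that maps $(1+\eta)\,ds$ to $\sigma+b_0(\theta)\,d\theta$, where $b_0\ge0$ and $\int b_0=\eta$.
\end{lemma}

Lemmas~\ref{lem:kr} and \ref{lem:real} are proved in Appendix~\ref{app:b}. The resulting profile $\tau(s)=d(s)-1+s$ satisfies
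\begin{equation}\label{eq:tau}
\tau\in C^\infty[0,1],\qquad 2\le\tau\le7/2,\qquad\tau(1)=3,\qquad \tau'\le1.
\end{equation}
Since $\tau(s)>s$, it meets Assumption~\ref{as}.

To compute $r_p(\mu)$, consider the operator
\[
(Wa)_j=\sum_k\gamma_ka_{j-k}=\tfrac14\,(a_{j-1}+a_{j+1}-a_{j-3}-a_{j+3})
\]
on complex sequences. For $1<p<\infty$, write $a^\sharp=|a|^{p-2}\bar a$, with $0^\sharp=0$. The numerical radius of $W$ on $\ell^p(\Z)$ is
\begin{equation}\label{eq:wp}
w_p=\sup\Big\{\Big|\sum_j(Wa)_j\,a_j^\sharp\Big|:\ \|a\|_{\ell^p}=1\Big\}.
\end{equation}
We set $w_1=w_\infty=1$.

\begin{lemma}\label{lem:rad}
(Spectral radius). For all $p\in[1,\infty]$, $r_p(\mu)=w_p=w_{p'}$. The function $p\mapsto w_p$ is continuous and strictly increasing on $[2,\infty]$, and $w_2=4/(3\sqrt3)$.
\end{lemma}

The proof is in Appendix~\ref{app:c}.

\section{Instability and the Exact Threshold under Finitely Sensed Feedback}\label{sec:main}
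We must separate the signal that has been recycled exactly $n$ times from everything else in the closed loop. Two lemmas prepare this.

\begin{lemma}\label{lem:freq}
(Choice of frequencies).
\begin{enumerate}
\item For each $\phi\in\T$ there are $\omega_j\in\R$ with $|\omega_j\theta-\phi|_\T\to0$ uniformly on the support of $\lambda$.
\item For each real $h\ne0$ there are $\omega_j\in\R$ with $|\omega_jh|_\T\ge1/4$ and $|\omega_j\theta|_\T\to0$ in $\lambda$-measure.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), approximate the map that equals $\phi$ on $E_0$ and $0$ on $E_1$.

For 2), split $E=E_0\cup E_1$ into its $M=2^{n+1}$ pieces of stage $n$. For $1\le i\le M$, choose $\alpha_i$ so that, modulo $1$, $\alpha_i\theta$ is within $M^{-3}$ of $\theta/(2h)$ on the $i$th piece and within $M^{-3}$ of $0$ on the other pieces. Put
\[
\alpha_0=\frac1{2h}-\sum_{i=1}^M\alpha_i .
\]
Then $|\alpha_0\theta|_\T\le M^{-2}$ on $E$. Since $\sum_{i=0}^M\alpha_ih=1/2$, some $i\in\{0,\dots,M\}$ has $|\alpha_ih|_\T\ge1/(2M+2)$. Some multiple $\omega=k\alpha_i$, with $k$ an integer between $1$ and $M+1$, therefore has $|\omega h|_\T\ge1/4$. Also $|\omega\theta|_\T\le(M+1)/M^2$ on $E$, except on at most one piece. As $n\to\infty$, $|\omega\theta|_\T$ tends to zero in $\sigma_0$- and $\sigma_1$-measure. By \eqref{eq:meas}, it does so in $\lambda$-measure.
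\end{proof}

Call a positive measure \emph{$n$-foreign} if it is a countable sum of positive measures, each absolutely continuous with respect to either Lebesgue measure or some $\delta_h*\lambda^k$ with $k\ge0$ and $(h,k)\ne(0,n)$.

\begin{lemma}\label{lem:gate}
(Pulse trains). Let $n\ge1$, let $\nu\ll\lambda$ be finite, let $\Lambda$ be finite and $n$-foreign, and let $\epsilon>0$. There are random functions $\chi,\tilde\chi:\R\to\{0,1\}$, a number $\beta>0$ and a function $a:\R\to[0,1]$ such that, for all $t$ and $\theta$,
\begin{equation}\label{eq:corr}
\mathbb E\chi(t)=\mathbb E\tilde\chi(t)=\beta,\qquad\mathbb E[\chi(t-\theta)\tilde\chi(t)]=\beta\,a(\theta),
\end{equation}
and
\begin{equation}\label{eq:sep}
\int(1-a)\,d|\nu^n|<\epsilon,\qquad\int a\,d\Lambda<\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
Given $\omega\in\R$, $\phi\in\T$ and $0<\beta\le1/8$, take $\zeta$ uniform on $\T$. Let $\chi(t)$ and $\tilde\chi(t)$ indicate that $\omega t+\zeta$ and $\omega t+\zeta-\phi$, respectively, lie in $[0,\beta)$ modulo $1$. Then \eqref{eq:corr} holds with
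\[
a(\theta)=\big(1-|\omega\theta-\phi|_\T/\beta\big)_+.
\]
If independent pairs $(\chi_i,\tilde\chi_i)$ are multiplied, so are the numbers $\beta_i$ and the functions $a_i$. Moreover $1-\prod a_i\le\sum(1-a_i)$ and $\prod a_i\le\min a_i$. After discarding a tail of $\Lambda$ of mass below $\epsilon/2$, finitely many summands remain. It therefore suffices to make both integrals in \eqref{eq:sep} arbitrarily small when $\Lambda$ is a single summand.

Note that $|\nu^n|\ll\lambda^n$. Also, if $|\omega_j\theta|_\T\to0$ in $\lambda$-measure, the same holds in $\lambda^k$-measure for each $k$.

\textbf{Case 1}: $\Lambda\ll\delta_h*\lambda^k$ with $h\ne0$. Take $\phi=0$, $\beta=1/8$, and $\omega_j$ from part 2) of Lemma~\ref{lem:freq}. Then $a\to1$ in $\lambda^n$-measure. In $\Lambda$-measure we have $|\omega_j\theta-\omega_jh|_\T\to0$, and so $a\to0$.

\textbf{Case 2}: $\Lambda\ll\lambda^k$ with $k\ne n$. Apply part 1) of Lemma~\ref{lem:freq} to $\phi_0=1/(2(k-n))$, and take $\phi=n\phi_0$, $\beta=1/8$. Then $|\omega_j\theta-\phi|_\T$ tends uniformly to $0$ on the support of $\lambda^n$, and to $1/2$ on the support of $\lambda^k$.

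\textbf{Case 3}: $\Lambda$ is absolutely continuous. Take $\phi=0$ and $\omega_j$ from part 2) with $h=1$, so that $|\omega_j|\ge1/4$. The set $\{a>0\}$ meets $[-T,T]$ in length at most $2\beta(2T+4)$. Hence $\int a\,d\Lambda\to0$ as $\beta\to0$, uniformly in $j$. Fix a small $\beta$ and then take $j$ large.
\end{proof}

\begin{prop}\label{prop:amp}
(Amplification under any finitely sensed feedback). Suppose the singular part of $m^+$ is absolutely continuous with respect to $\lambda$, and let $\nu\ne0$ be the singular part of $m$. Fix $p\in[1,\infty]$ and a finitely sensed feedback. For each $n\ge1$ there are $t_n\in[3n+1,7n/2+2]$ and $\varphi_n\in C_c^\infty(0,1)$, with $\|\varphi_n\|_p=1$, such that the following holds. For every initial state $(x_0,y_0)$ and every $\delta>0$, replacing $x_0$ by $x_0+\delta\varphi_n$ changes the outlet by
\begin{equation}\label{eq:amp}
\|\Delta y\|_{L^p(t_n-1,t_n)}\ge\delta\,\frac{r_p(\nu)^n}{2(n+1)}.
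\end{equation}
\end{prop}

\begin{proof}
First, we isolate the $n$-fold recycle. Let $e=\Delta y-v-m*\Delta y$, with $v$ as in Lemma~\ref{lem:cmp}. All these functions vanish at negative times and $\min d>0$, so $\Delta y=\sum_{k\ge0}m^k*(v+e)$. By \eqref{eq:cmp},
\begin{equation}\label{eq:dom}
|\Delta y-\nu^n*v|\le\Lambda*|v|,\qquad
\Lambda=|m^n-\nu^n|+\sum_{k\ne n}(m^+)^k+\sum_{k\ge0}(m^+)^k*\pi*R.
\end{equation}
The measure $\Lambda$ is locally finite and does not depend on the two solutions. It is also $n$-foreign. Indeed, its first term is absolutely continuous, and the singular part of $(m^+)^k$ is absolutely continuous with respect to $\lambda^k$. Each term in the expansion of the last sum has either an absolutely continuous factor or at least one atom of $\pi$ as a factor. In the absence of the former, it is absolutely continuous with respect to some $\delta_h*\lambda^k$ with $h>0$.

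Second, we restrict to unit intervals $I_l=(l,l+1)$, $l\in\Z$. Convolution by $\nu^n$ is the sum over $l$ of the operators
\[
F\mapsto\sum_{j\in\Z}1_{I_{j+l}}\,\nu^n*(1_{I_j}F).
\]
The norm of the $l$th operator equals that of its block from $I_0$ to $I_l$. It vanishes unless $3n\le l<7n/2+1$, which leaves at most $n+1$ values of $l$. Put $A=r_p(\nu)^n/(2n+2)$, which is positive by \eqref{eq:rp}. Some block has norm at least $2A$. For that $l$ there are bounded real functions $v_0$ on $I_0$ and $\psi_0$ on $I_l$ with
\[
\|v_0\|_p=\|\psi_0\|_{p'}=1,\qquad \int\psi_0\,(\nu^n*v_0)>A+2\epsilon
\]
for some $\epsilon>0$. Set $t_n=l+1$.

Third, we suppress $\Lambda$. For $v$ supported in $I_0$ and $\psi$ supported in $I_l$, let
\[
J(v,\psi)=\int\psi\,(\nu^n*v)-\int|\psi|\,(\Lambda*|v|).
\]
Only the restriction of $\Lambda$ to $[0,l+1]$ enters $J$. Replace $\Lambda$ by this restriction and apply Lemma~\ref{lem:gate}. The functions
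\[
C(\theta)=\int\psi_0(t)v_0(t-\theta)\,dt,\qquad C^+(\theta)=\int|\psi_0(t)v_0(t-\theta)|\,dt
\]
are bounded by $1$ in absolute value. Fubini's theorem, \eqref{eq:corr} and \eqref{eq:sep} give
\[
\mathbb E\,J(\chi v_0,\tilde\chi\psi_0)=\beta\int aC\,d\nu^n-\beta\int aC^+\,d\Lambda>\beta A.
\]
H\"older's inequality and \eqref{eq:corr} give $\mathbb E\big[\|\chi v_0\|_p\|\tilde\chi\psi_0\|_{p'}\big]\le\beta$, also when $p=1$ or $p=\infty$. Hence some realization $v=\chi v_0$, $\psi=\tilde\chi\psi_0$ satisfies
\begin{equation}\label{eq:J}
J(v,\psi)>A\,\|v\|_p\|\psi\|_{p'}.
\end{equation}
In particular, $v$ and $\psi$ are nonzero.

Since $\psi$ is bounded, $J(\cdot,\psi)$ is continuous on $L^1$. Cutting off and mollifying $v$ does not increase $\|v\|_p$. We may therefore assume in \eqref{eq:J} that $v\in C_c^\infty(0,1)$ and, after scaling, that $\|v\|_p=1$. Put $\varphi_n(s)=v(1-s)$. Applying \eqref{eq:dom} to $\delta v$ gives $\int\psi\,\Delta y\ge\delta J(v,\psi)>\delta A\|\psi\|_{p'}$, which proves \eqref{eq:amp}.
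\end{proof}

The controller affects the choice of $\varphi_n$, but not the right side of \eqref{eq:amp}. We now state the main results.

\begin{theorem}\label{th:no}
(Failure of all finitely sensed feedbacks). For each $\eta>0$ there is a profile $\tau$ satisfying \eqref{eq:tau} with the following property. Let $c$ and $f$ satisfy Assumption~\ref{as}, and suppose that
\[
\Gamma:=\|c\|_1-\eta\|c\|_\infty>1.
\]
Then, for every $p\in[1,\infty]$, every finitely sensed feedback and every history $y_0\in L^p$:
\begin{enumerate}
\item For all $x_0$ in a dense $G_\delta$ subset of $L^p(0,1)$,
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}\frac1t\ln\|y\|_{L^p(t-1,t)}\ge\frac27\ln\Gamma .
\end{equation}
\item For every $\delta>0$, the supremum of $\|y\|_{L^p(t-1,t)}$ over $t\ge1$ and over $x_0\in C_c^\infty(0,1)$ with $\|x_0\|_p\le\delta$ is infinite.
\end{enumerate}
In contrast, if $f=0$ and $\|c\|_1<1$, then $U=0$ is exponentially stabilizing in every $L^p$, for every profile in Assumption~\ref{as}.
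\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:real} with $\sigma=\sigma_0$. Since $c$ is bounded, $m^+$ is at most a multiple of $\sigma_0+b_0\,d\theta$. The singular part $\nu$ of $m$ is its restriction to $E_0$. The set $Z=d^{-1}(E_0)$ has length $1/(1+\eta)$, and $d$ is injective. Hence
\[
\|\nu\|=\int_Z|c|\ge\Gamma.
\]
The sign of $\nu$ is a limit in $L^1(|\nu|)$ of locally constant functions $E_0\to\{\pm1\}$. By Lemma~\ref{lem:kr}, these are uniform limits of characters. Thus $\sup|\hat\nu|=\|\nu\|$, and \eqref{eq:rp} gives $r_p(\nu)\ge\Gamma$.

Applying \eqref{eq:amp} to the initial profiles $0$ and $\delta\varphi_n$ proves 2). For 1), let $0<a<\frac27\ln\Gamma$ and $M>0$, and consider
\[
\{x_0:\ \|y\|_{L^p(t-1,t)}\le Me^{at}\ \text{for all }t\ge1\}.
\]
This set is closed, by the first inequality in \eqref{eq:cmp}. If it contained a closed ball of radius $\delta$, then \eqref{eq:amp} would give
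\[
\delta\,\Gamma^n\le4M(n+1)e^{a(7n/2+2)}\qquad\text{for all }n,
\]
which is false. Baire's theorem, applied to rational $a$ and $M$, proves 1).

The last assertion follows from \eqref{eq:io}, Lemma~\ref{lem:dec} and $r_p(m)\le\|c\|_1$.
\end{proof}

\begin{rmk}
Take $p=2$ and $y_0=0$. By part 2) and \eqref{eq:u}, the stability estimate of \cite[Th.~2]{QHZK} fails for these plants on every $L^2$ ball about the origin. This holds for all values of its constants and for every network covered by Remark~\ref{rmk:net}. The proof in \cite{QHZK} uses the approximation bound at every time along the trajectory. Universal approximation supplies that bound only on a compact set of inputs, and an $L^2$ estimate does not keep the state in such a set.
\end{rmk}

\begin{theorem}\label{th:thr}
(Exact threshold in every $L^p$). There are a profile $\tau$ satisfying \eqref{eq:tau} and a function $c_0\in C_c^\infty(0,1)$, with $\|c_0\|_\infty\le9/8$, such that the following holds for $f=0$, $c=\kappa c_0$, all $\kappa>0$ and all $p\in[1,\infty]$.
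\begin{enumerate}
\item If $\kappa w_p<1$, a static linear feedback with one integral sensor and a smooth weight is exponentially stabilizing in $L^p$.
\item If $\kappa w_p\ge1$, no finitely sensed feedback is exponentially stabilizing in $L^p$.
\item If $\kappa w_p>1$, conclusions 1) and 2) of Theorem~\ref{th:no} hold for this $p$ with $\Gamma=\kappa w_p$, for every finitely sensed feedback and every $y_0\in L^p$.
\end{enumerate}
In particular, for $p_*\in(2,\infty]$ and $\kappa=1/w_{p_*}$, an exponentially stabilizing finitely sensed feedback exists exactly when $p_*'<p<p_*$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:real} with $\sigma=|\mu|$ and $\eta=1/8$. Choose $\varsigma\in C_c^\infty(3,7/2)$ with $|\varsigma|\le1$ and $\varsigma|\mu|=\mu$. This is possible because the two parts of $\mu$ have disjoint compact supports. Put $c_0(s)=\frac98\varsigma(d(s))$. Then
\begin{equation}\label{eq:m}
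m=\kappa(\mu+b\,d\theta),\qquad m^+=\kappa(|\mu|+|b|\,d\theta),\qquad b=\varsigma b_0,\quad\|b\|_1\le\tfrac18 .
\end{equation}

Suppose $\kappa w_p<1$. Choose $\tilde b\in C_c^\infty(3,7/2)$ with $\kappa(w_p+\|b-\tilde b\|_1)<1$, and set
\[
U(t)=-\kappa\int_3^{7/2}\tilde b(\theta)\,y(t+1-\theta)\,d\theta.
\]
The lags lie in $(2,5/2)\subset(0,\bar\tau)$, so this is an integral sensor. By \eqref{eq:io}, $y=\kappa(\mu+(b-\tilde b)\,d\theta)*y$ for $t>1$. The spectral radius is subadditive on commuting operators, so Lemmas~\ref{lem:rad} and \ref{lem:dec} give 1).

Proposition~\ref{prop:amp} applies with $\nu=\kappa\mu$ and $r_p(\nu)=\kappa w_p$. If $\kappa w_p\ge1$, the outlets from the initial states $(0,0)$ and $(\varphi_n,0)$ differ by at least $1/(2n+2)$ in $L^p(t_n-1,t_n)$, where $t_n>3n$. This excludes exponential stability and proves 2). Part 3) follows from \eqref{eq:amp} exactly as in Theorem~\ref{th:no}. The final statement follows from the symmetry and strict monotonicity in Lemma~\ref{lem:rad}.
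\end{proof}

\section{Examples}\label{sec:ex}
The simulations in \cite{QHZK} use $c(s)=20(1-s)$ and $f(s,q)=5\cos(2\pi q)+5\sin(2\pi s)$. Keep these coefficients, but take the profile of Theorem~\ref{th:no} with $\eta=1/20$. Then $\Gamma=9$. Under any finitely sensed feedback, generic solutions have growth exponent at least $\frac27\ln9>0.6$.

In Theorem~\ref{th:thr}, take $\kappa=4/3$. Then $\|c\|_\infty\le3/2$ and $\kappa w_2>1$, so every finitely sensed feedback fails in every $L^p$. Yet the exact law \eqref{eq:bs} stabilizes this plant in finite time. That law is a bounded linear functional on continuous histories, and Riemann sums approximate it uniformly on compact sets of histories.

Now take $\kappa=11/10$. By \eqref{eq:m}, $r_2(m)\le\kappa(w_2+1/8)<0.99$, so the open loop is exponentially stable in $L^2$. Since $\kappa w_\infty>1$, no finitely sensed feedback keeps the solution bounded for every bounded initial state.

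Finally, let $f=0$ and $\tau(s)\ge s$ for all $s$. If the set $\{s:\tau'(s)=1,\ c(s)\ne0\}$ is null, then $m$ is absolutely continuous, because $d$ is a local diffeomorphism wherever $\tau'\ne1$. The law \eqref{eq:bs} is then one integral sensor. If $\tau(s)-s$ is constant, it uses one point sensor. Every profile that is real analytic on $[0,1]$ falls under one of these two cases. In this setting, therefore, the smoothness of our counterexamples cannot be raised to analyticity.

\section{Conclusion}\label{sec:end}
A smooth and exactly known delay profile can defeat every globally Lipschitz feedback built on finitely many point and integral sensors, even though backstepping succeeds. For one family of plants we located the boundary of this failure in every $L^p$. A general stability theorem for such neural operator feedback must restrict the delay, the recycle strength or the initial data beyond the hypotheses of \cite{QHZK}. Our perturbations are smooth and small in $L^p$, but we have no bound on their derivatives. Whether a nonlinear network can practically stabilize these plants from a $C^1$-bounded set of initial states remains open.

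\appendices
\section{Proofs of Lemma \ref{lem:cmp} and Lemma \ref{lem:dec}}\label{app:a}

\begin{proof}[Proof of Lemma \ref{lem:cmp}]
Let $\mathcal P x$ be the right side of \eqref{eq:mild}, with $U$ computed from $x$ by the feedback. Here $y=x(1,\cdot)$ at positive times, and past inputs are read from $x(0,\cdot)$. Consider two arguments, with the same $y_0$, that satisfy
\begin{equation}\label{eq:Y}
|\Delta x(s,t)|\le Y(t+1-s)\qquad\text{for each $s$ and almost every }t>0,
\end{equation}
where $Y\ge0$ vanishes at negative times.

The sensors $x(s,t)$, $y(t-\theta)$ and $U(t-\theta)$ differ by at most $Y(t+1-h)$, with $h=s$, $1+\theta$ and $\theta$, respectively. In each case $h>0$. An integral sensor differs by at most an integral of such terms against an $L^1$ weight. Hence $|\Delta z(t)|\le(\pi_0*Y)(t+1)$, where $\pi_0$ consists of finitely many atoms in $(0,\infty)$ and an integrable density. Let $L$ be a Lipschitz constant of $G$ and $\mathcal N$ in each argument. Gronwall's inequality gives
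\[
|\Delta U(t)|\le(\pi_1*Y)(t+1),\qquad\pi_1=L\pi_0+L^2\big(e^{L\theta}1_{\theta>0}\,d\theta\big)*\pi_0 .
\]
The differences of the three terms in \eqref{eq:mild} are then bounded by the values at $t+1-s$ of
\[
|v|+\pi_1*Y,\qquad m^+*Y,\qquad\|f\|_\infty1_{(0,1)}*Y.
\]
For the second bound, use $t-s+q-\tau(q)=t+1-s-d(q)$. For the third, substitute $\theta=r-q$. With $\pi=\pi_1+\|f\|_\infty1_{(0,1)}\,d\theta$, we obtain
\begin{equation}\label{eq:P}
|\Delta\mathcal Px(s,t)|\le\big(|v|+(m^++\pi)*Y\big)(t+1-s).
\end{equation}

The measure $m^++\pi$ has no atom at $0$. Thus $\varrho=\int e^{-\alpha\theta}\,d(m^++\pi)(\theta)<1$ for large $\alpha$, and $R$ is locally finite. For fixed initial data, the same termwise estimates and Minkowski's inequality show that $\mathcal P$ has Lipschitz constant at most $\varrho$ in the norm
\[
\sup_{0\le s\le1}\big\|e^{-\alpha(t+1-s)}x(s,t)\big\|_{L^p(0<t<T)},
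\]
for every $T$. This gives existence and uniqueness.

Take $Y=R*|v|$, so that $Y=|v|+(m^++\pi)*Y$. Start the Picard iterations for both solutions at zero. By \eqref{eq:P}, each pair of iterates satisfies \eqref{eq:Y}, and so do the limits. Setting $s=1$ gives the first inequality in \eqref{eq:cmp}. At $s=1$ the difference of the recycle terms is exactly $m*\Delta y$, because $\Delta y(t-d(q))=0$ for $q<1-t$. The initial profiles contribute $v$, and the other terms are bounded by $\pi*Y$. This gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Let $y_+=y1_{(0,\infty)}$ and $F=y_+-\nu*y_+$. Then $F$ is supported in $[0,1+\bar\tau]$. The closed loop is linear, so the contraction estimate above gives $\|F\|_p\le C|X(0)|_p$. Since the support of $\nu$ is bounded away from $0$, iteration yields $y_+=\sum_{n\ge0}\nu^n*F$. The $n$th term is supported in $[0,(n+1)(1+\bar\tau)]$, and its norm is at most $C'\varrho^n\|F\|_p$ for some $\varrho<1$. Hence $\|y\|_{L^p(t,\infty)}\le Me^{-at}|X(0)|_p$ for some $M,a>0$. The bound on $x$ follows from Minkowski's inequality and
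\[
x(s,t)=y(t+1-s)-\int_s^1c(q)\,y(t+1-s-d(q))\,dq.\qedhere
\]
\end{proof}

\section{Proofs of Lemma \ref{lem:kr} and Lemma \ref{lem:real}}\label{app:b}

\begin{proof}[Proof of Lemma \ref{lem:kr}]
We follow the construction in \cite[Ch.~5]{Rudin}, starting from the two given intervals. At stage $n\ge1$, choose two interior points in each current interval, so that all $2^{n+1}$ points $\theta_i$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $(\omega\theta_i)_i$, $\omega\in\R$, are dense in $\T^{2^{n+1}}$. So a finite set of frequencies approximates every vector within $1/n$ in each coordinate.

Surround the points by disjoint closed intervals inside their parents. Take these of length at most $2^{-n^2}$, and so short that $\omega\theta$ varies by less than $1/n$ on each, for every frequency in the finite set. On the limit set, every map that is constant on the pieces of stage $n$ is within $2/n$ of some $\theta\mapsto\omega\theta$. Uniform continuity gives 2).
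\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Let $S$ be the support of $\sigma$, and let $G_i=(g_i,g_i+\ell_i)$ be the components of $(3,7/2)\setminus S$. By the covering noted after \eqref{eq:meas}, at most $7\cdot4^n+1$ of them are longer than $4\cdot2^{-n^2}$. Hence $Z_k=\sum_i\ell_i^{1/k}$ is finite for every $k\ge1$. Put
\[
h_i=\eta\sum_{k\ge1}2^{-k}\ell_i^{1/k}/Z_k .
\]
Then $\sum_ih_i=\eta$. The term $k=2j$ shows that $\ell_i/h_i^j\to0$ as $i\to\infty$, for each $j\ge1$.

Define
\[
a_i=\sigma((-\infty,g_i])+\sum_{g_j<g_i}h_j,\qquad H_i=(a_i,a_i+h_i).
\]
The intervals $H_i$ are disjoint, lie in $[0,1+\eta]$, and are ordered like the $G_i$. Let $B\in C^\infty(\R)$ be positive on $(0,1)$, zero elsewhere, and of integral one. Set
\[
\Phi(t)=3+\int_0^t\sum_i\frac{\ell_i}{h_i}\,B\Big(\frac{t'-a_i}{h_i}\Big)\,dt',\qquad0\le t\le1+\eta.
\]
The summands vanish outside the disjoint intervals $H_i$, and their $C^j$ norms tend to zero for each $j$. So the series converges in every $C^j$, and $\Phi$ is smooth and nondecreasing.

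Since $S$ is null, $\Phi(a_i)=3+\sum_{g_j<g_i}\ell_j=g_i$ and $\Phi(1+\eta)=7/2$. Thus $\Phi$ maps $H_i$ diffeomorphically onto $G_i$. The image of Lebesgue measure on $\bigcup_iH_i$ is therefore absolutely continuous, with mass $\eta$.

For $\theta\in G_i$, the set of $t\notin\bigcup_jH_j$ with $\Phi(t)\le\theta$ has length
\[
a_i-\sum_{g_j<g_i}h_j=\sigma((-\infty,\theta]).
\]
Such $\theta$ are dense in $[3,7/2]$, so the image of the remaining Lebesgue measure is $\sigma$. The full image has no atoms, so $\Phi$ is strictly increasing. Take $d(s)=\Phi((1+\eta)(1-s))$.
\end{proof}

\section{Proof of Lemma \ref{lem:rad}}\label{app:c}
\begin{proof}
Let $1<p<\infty$ until the last step. For a function $F$ on $\R$ or $\T$ and $h>0$, put $W_hF(t)=\sum_k\gamma_kF(t-kh)$. Then
\begin{equation}\label{eq:nr}
\Big|\int(W_hF)\,F^\sharp\Big|\le w_p\|F\|_p^p .
\end{equation}
On $\R$, apply \eqref{eq:wp} to $a_j=F(t+jh)$ and integrate over $0<t<h$. On $\T$, apply it to $a_j=F(t+jh)1_{|j|\le M}$, integrate over $\T$, divide by $2M+1$, and let $M\to\infty$.

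\textbf{Step 1}: $r_p(\mu)\le w_p$. Let $\rho=\sum_k\gamma_k\sigma_1^{[k]}$, so that $\rho*F=\int W_hF\,d\sigma_1(h)$. By \eqref{eq:nr}, $|\int(\rho*F)F^\sharp|\le w_p\|F\|_p^p$. A spectral value of maximal modulus is an approximate eigenvalue, so $r_p(\rho)\le w_p$. Since $\sigma_0$ is a probability measure, $\|\mu^n\|_{(p)}\le\|\rho^n\|_{(p)}$.

\textbf{Step 2}: $r_p(\mu)\ge w_p$. Fix a finitely supported $a$ with $\|a\|_{\ell^p}=1$, and let $\zeta=\sum_j(Wa)_ja_j^\sharp$. For a large odd integer $M$, define $F$ on $\T$ by $F=M^{1/p}a_j$ on $[j/M,(j+1)/M)$, $|j|<M/2$. Then $\|F\|_p=1$ and $\int(W_{1/M}F)F^\sharp=\zeta$.

Split $E_1$ into its $N=2^n$ pieces of stage $n$, and let $e_i$ be the coordinate vectors of $\R^N$. By Lemma~\ref{lem:kr}, there is a sequence of vectors $\Omega\in\R^N$ along which, uniformly and modulo $\Z^N$, $\Omega\theta\to0$ on $E_0$ and $\Omega\theta\to e_i/M$ on the $i$th piece of $E_1$. On $L^p(\T^N)$ define the contractions
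\[
A_\Omega H(\vartheta)=\int H(\vartheta-\Omega\theta)\,d\mu(\theta).
\]
They converge strongly to $A=N^{-1}\sum_iW^{(i)}$, where $W^{(i)}$ is $W_{1/M}$ acting in the $i$th variable. Hence $e^{zA_\Omega}\to e^{zA}$ strongly for each $z\in\mathbb C$.

Every polynomial $P$ satisfies the transference inequality $\|P(A_\Omega)\|\le\|P(\mu)\|_{(p)}$. To verify it, convolve $P(\mu)$ with $t\mapsto H(\vartheta+\Omega t)1_{|t|<T}$. For $|t|<T-\frac72\deg P$, the result is $(P(A_\Omega)H)(\vartheta+\Omega t)$. Integrate $p$th powers in $t$ and $\vartheta$, divide by $2T$, and let $T\to\infty$. Passing to limits gives $\|e^{zA}\|\le\|e^{z\mu}\|_{(p)}$.

The operator $e^{zA}$ is the product of the operators $e^{zW^{(i)}/N}$. Testing it on $H=F\otimes\dots\otimes F$ against $H^\sharp$ yields
\[
\|e^{z\mu}\|_{(p)}\ge\Big|\int\big(e^{zW_{1/M}/N}F\big)F^\sharp\Big|^N=\big|1+z\zeta/N+O(N^{-2})\big|^N .
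\]
Letting $N\to\infty$, we get $\|e^{z\mu}\|_{(p)}\ge e^{\operatorname{Re}(z\zeta)}$. For any $r>r_p(\mu)$, the exponential series gives $\|e^{z\mu}\|_{(p)}\le C_re^{r|z|}$. Taking $|z|\to\infty$ with $z\zeta\ge0$ gives $r\ge|\zeta|$. Finitely supported sequences are dense in $\ell^p$, so $r_p(\mu)\ge w_p$.

\textbf{Step 3}: $w_p>w_2$ for $2<p<\infty$. On $\ell^2$, the operator $W$ is self-adjoint with symbol
\[
\hat\gamma(\vartheta)=\tfrac12(\cos\vartheta-\cos3\vartheta)=2\cos\vartheta\sin^2\vartheta.
\]
Thus $w_2=\hat\gamma(\vartheta_0)=4/(3\sqrt3)$, where $\vartheta_0=\arccos(1/\sqrt3)$. Since $\cos3\vartheta_0=-5/(3\sqrt3)$, we have $\hat\gamma(3\vartheta_0)<0$.

On $\T$, let $F=\cos2\pi t$, $H=\cos6\pi t$ and $h=\vartheta_0/(2\pi)$. Then $W_hF=w_2F$ and $W_hH=\hat\gamma(3\vartheta_0)H$. For $F_\epsilon=F-\epsilon H$,
\[
\int(W_hF_\epsilon)F_\epsilon^\sharp-w_2\|F_\epsilon\|_p^p=\epsilon\,\big(w_2-\hat\gamma(3\vartheta_0)\big)\int HF_\epsilon^\sharp .
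\]
As $\epsilon\to0$, the last integral tends to
\[
\int(4F^2-3)|F|^p=\Big(\frac{4(p+1)}{p+2}-3\Big)\|F\|_p^p=\frac{p-2}{p+2}\|F\|_p^p>0 .
\]
Taking $\epsilon>0$ small and using \eqref{eq:nr} gives $w_p>w_2$.

\textbf{Step 4}: Endpoints and monotonicity. For $0<t<1$, let $a_0=1$, $a_{\pm1}=t$, $a_{\pm3}=-t$, and $a_j=0$ otherwise. As $p\to\infty$, $\|a\|_{\ell^p}^p\to1$ and $\sum_j(Wa)_ja_j^\sharp\to(Wa)_0=t$. Since $w_p\le1$, it follows that $w_p\to1$. Then \eqref{eq:rp} gives $r_\infty(\mu)=r_1(\mu)=1$.

We now have $w_p=r_p(\mu)$ for all $p\in[1,\infty]$. So $w_p=w_{p'}$, and $\ln w_p$ is convex in $1/p\in[0,1]$. Convexity gives continuity in the interior, and continuity at $p=\infty$ was just shown. By Step 3 and $w_\infty>w_2$, this convex function has its only minimum on $[0,1/2]$ at $1/2$. It is therefore strictly decreasing there, so $w_p$ is strictly increasing on $[2,\infty]$.
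\end{proof}

\end{document}
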